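\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\CD}[1]{{}^{C}\!D^{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Variable orders approaching one]{Sharp thresholds for Caputo derivatives whose variable order approaches one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when $y'$ remains the leading term beside a Caputo derivative whose order $\alpha(t)\in(0,1)$ is measurable and may approach one. For $k>0$, $1\le p<\infty$ and any nonzero bounded $g$, the initial value problem for $y'+k\,\CD{\alpha(\cdot)}y=g$ is solvable in $W^{1,p}[a,b]$ for all such orders if and only if $k<\kappa_p$. The threshold is explicit, with $\kappa_1=3.591\ldots$, $\kappa_2=1+\sqrt2$ and $\kappa_3=2$. For quadratic Lagrangians in the two derivatives, with constant coefficients and $b-a\le1/2$, we compute the best coercivity constant valid for all such orders.
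\end{abstract}

\maketitle

\section{Introduction}

Integrals and derivatives whose order is a function go back to Samko and Ross \cite{SR}. They serve to describe materials and flows whose memory changes in time \cite{Coimbra,LH}. Odzijewicz, Malinowska and Torres \cite{OMT} derived an Euler--Lagrange equation for Lagrangians that contain both $y'$ and a Caputo derivative of variable order. They require $\alpha<1-\frac1n$ for some integer $n$, which makes the fractional derivative a compact perturbation of the classical one. The same restriction is customary for mobile--immobile diffusion of variable order \cite{WZ,ZFS}, whose space independent form is
\begin{equation}\label{eq:ivp}
y'+k\,\CD{\alpha(\cdot)}y=g\quad\text{a.e. on }[a,b],\qquad y(a)=y_a .
\end{equation}
Under this restriction the fractional term is of lower order (cf.\ the discussion in \cite{Zheng}). Problem \eqref{eq:ivp} is then solvable for every $k$, and a quadratic functional is coercive on short intervals as soon as the coefficient of $(y')^2$ is positive.

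We ask what remains of these two facts if one only knows that $\alpha<1$. The closest earlier work is that of Lifshits and Linde \cite{LL}. Using the maximal function, they proved that Riemann--Liouville integrals of measurable order $\beta(t)>0$ are uniformly bounded on $L_p$ for $p>1$. They also showed that these integrals may fail to be compact, or to be bounded on $L_1$. A norm bound settles \eqref{eq:ivp} only for small $k$. As far as we know, the exact range of $k$ has not been studied.

Since $k>0$ is the dissipative sign, one might expect no restriction at all. There is, however, a finite threshold. Let $\kappa_p>1$ be the root of
\[
\kappa^p=p\kappa+p-1\quad(1<p<\infty),\qquad \kappa\ln\kappa=\kappa+1\quad(p=1).
\]
Let $g$ be bounded. If $0<k<\kappa_p$, then \eqref{eq:ivp} is solvable in $W^{1,p}$ for every measurable order $\alpha(t)$. If $k\ge\kappa_p$ and $g\ne0$, this fails for an order that is smooth on $[a,b)$ and tends to one at $b$. In particular, for $k\ge\kappa_1=3.591\ldots$ a constant source can produce a solution of infinite variation. Dini continuous orders have no such threshold.

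For quadratic Lagrangians with constant coefficients, orders $\alpha(t)$ and $b-a\le\frac12$, we find the exact coercivity condition that replaces Legendre's uniformly in the order. It involves all three coefficients.

Several tools are borrowed. The positive results rest on the rising sun lemma of F.~Riesz \cite{Riesz}, applied to $f$ and $-f$ together. Our auxiliary function is a sum of two Az\'ema--Yor functions \cite{AY}, which also underlie the pathwise proof of Doob's inequality \cite{ABPST}. Realizing a martingale by oscillations on widely separated scales is an idea of Bourgain \cite{Bourgain}. The recursion in Lemma~\ref{lem:amp} follows Burkholder's method (see \cite{BN}). Its role is similar to that of staircase laminates in the work of Astala, Faraco and Sz\'ekelyhidi \cite{AFS} on elliptic equations.

Definitions and known facts are collected in \S\ref{sec:prelim}. In \S\ref{sec:main} we prove an integral inequality (Theorem~\ref{thm:key}), the solvability result and its sharpness (Theorems~\ref{thm:solv} and \ref{thm:sharp}), and the formula for the coercivity constant (Theorem~\ref{thm:quad}). Three examples follow in \S\ref{sec:ex}.

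\section{Preliminaries}\label{sec:prelim}

All functions are real, $[a,b]$ is bounded, and $p'=p/(p-1)$. An \emph{order} is a measurable function with values in $(0,1)$, defined almost everywhere. Put $\phi_\beta(r)=r^{\beta-1}/\Gamma(\beta)$.

\begin{defn}[Left operators of variable order, cf.\ \cite{OMT}]
The Riemann--Liouville integral and the Caputo derivative are
\[
I^{\beta(\cdot,\cdot)}f(t)=\int_a^t\phi_{\beta(t,\tau)}(t-\tau)f(\tau)\,d\tau,
\qquad \CD{\alpha(\cdot,\cdot)}y=I^{1-\alpha(\cdot,\cdot)}y'.
\]
We write $I^{\beta(\cdot)}$ and $\CD{\alpha(\cdot)}$ when the order depends only on $t$, and $I^\beta$ when it is constant.
\end{defn}

The function $1/\Gamma$ is smooth and vanishes at $0$. Hence, with constants depending only on $b-a$,
\begin{equation}\label{eq:dphi}
|\partial_\beta\phi_\beta(r)|\le Cr^{\beta-1}(1+\beta|\ln r|)\le C'/r
\qquad(0<\beta<1,\ 0<r\le b-a).
\end{equation}
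We use the following standard facts, in which $f\in L_\infty$ and $B\subset(0,1)$ is a compact interval.

\begin{enumerate}
\item[(F1)] As $\beta\downarrow0$, $I^\beta f\to f$ a.e.\ and in $L_2$ \cite[Theorems 2.6 and 2.7]{SKM}.

\item[(F2)] The kernel $\phi_\beta(t-\cdot)1_{(a,t)}$ depends continuously in $L_1$ on $(t,\beta)\in[a,b]\times B$. Therefore, if $u_\ell\to0$ weakly$^*$ in $L_\infty$, then $I^\beta u_\ell(t)\to0$ uniformly on $[a,b]\times B$. Moreover,
\[
K_Bf(t)=\{I^\beta f(t):\beta\in B\}
\]
is a compact interval with continuous endpoints. Every measurable $z$ with $z(t)\in K_Bf(t)$ equals $I^{\beta(\cdot)}f$ for an order with values in $B$: take the smallest possible $\beta(t)$.

\item[(F3)] For orders $\beta(t)$ with values in $B$, the kernels are dominated by a multiple of $\phi_{\min B}$. By the Neumann series, $1+kI^{\beta(\cdot)}$ is invertible on $L_p$, $1\le p\le\infty$, for every $k$. The inverse is bounded uniformly over these orders. If such orders $\beta_\ell$ converge a.e.\ to $\beta$, then $I^{\beta_\ell(\cdot)}f\to I^{\beta(\cdot)}f$ in $L_p$ for $p<\infty$. Consequently $(1+kI^{\beta_\ell(\cdot)})^{-1}f\to(1+kI^{\beta(\cdot)})^{-1}f$ in $L_p$.
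\end{enumerate}

\begin{defn}[Signed maximal function]
For $f\in L_1[a,b]$, let
\[
\mathcal Mf(t)=\max\Bigl\{0,\ \sup_{a\le s<t}\frac1{t-s}\int_s^tf\Bigr\}.
\]
\end{defn}

\begin{thm}[cf.\ \cite{Riesz}]\label{thm:riesz}
If $1<p<\infty$ and $f\in L_p[a,b]$, then $\|\mathcal Mf\|_p\le p'\|f\|_p$ and
\[
\int_a^b(\mathcal Mf)^p\le p'\int_a^b(\mathcal Mf)^{p-1}f .
\]
\end{thm}

The first assertion is the Hardy--Littlewood maximal theorem. We recall why the second holds for signed $f$. For $\lambda>0$, the set $E=\{\mathcal Mf>\lambda\}$ consists of the points where $G(t)=\int_a^tf-\lambda t$ exceeds its running minimum. On each component of $E$ this minimum is constant and equals the value of $G$ at the left endpoint. Thus $\lambda|E|\le\int_Ef$. Multiply by $p\lambda^{p-2}$ and integrate in $\lambda$.

\begin{defn}[Auxiliary function]
For $q>0$, $x\in\R$ and $M,N>0$, put
\[
H_q(x,M,N)=M^q+N^q-qx\int_N^Ms^{q-2}\,ds .
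\]
If $q>1$, we also allow $M=0$ and $N=0$.
\end{defn}

This function is positively homogeneous of degree $q$ and affine in $x$. It satisfies $H_q(x,M,N)=H_q(-x,N,M)$ and
\begin{equation}\label{eq:dH}
\partial_MH_q=qM^{q-2}(M-x),\qquad \partial_NH_q=qN^{q-2}(N+x).
\end{equation}
For $k>0$, let
\begin{equation}\label{eq:gamma}
\gamma_q(k)=H_q(1,1,1/k)=k^{-q}\Bigl(2-q\int_1^k(k-s)s^{q-2}\,ds\Bigr).
\end{equation}
The first expression is positive for $k\le1$. For $k>1$, the bracket decreases strictly in both $k$ and $q$. Evaluating the integral gives $\gamma_p(\kappa_p)=0$. Hence, for $p\ge1$,
\begin{equation}\label{eq:sign}
\gamma_p(k)>0\iff k<\kappa_p,
\end{equation}
and $\kappa_p$ is continuous and decreasing on $[1,\infty)$.

\section{Main results}\label{sec:main}

In \S\ref{ss:key} we establish an inequality between a function and its fractional integral that holds for all orders $\beta(t)$. It yields the solvability of \eqref{eq:ivp} in \S\ref{ss:solv}. The counterexamples are built in \S\ref{ss:sharp}, and \S\ref{ss:quad} treats the variational problem.

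\subsection{An integral inequality}\label{ss:key}

We call $Tf(t)=\int_a^t\psi(t,t-\tau)f(\tau)\,d\tau$ an \emph{averaging operator} if $\psi$ is measurable and each $\psi(t,\cdot)$ is nonnegative and nonincreasing on $(0,t-a)$, with integral at most one. For every order $\beta(t)$ and $\sigma\ge1$,
\begin{equation}\label{eq:Ts}
T_\sigma=e^{-\sigma t}I^{\beta(\cdot)}e^{\sigma t}
\end{equation}
is averaging, because $\int_0^\infty e^{-\sigma r}\phi_\beta(r)\,dr=\sigma^{-\beta}$. If $b-a\le\frac12$, then $I^{\beta(\cdot)}$ itself is averaging. Indeed, convexity gives $\ln\Gamma(1+\beta)\ge\Gamma'(1)\beta\ge-\beta\ln2$.

\begin{thm}\label{thm:key}
Let $1<p<\infty$ and
\[
\Phi_p(x,z)=H_p\bigl(x,\max\{0,x,z\},\max\{0,-x,-z\}\bigr).
\]
For every averaging operator $T$ and every $f\in L_p[a,b]$, one has $|Tf|\le\mathcal M|f|$ a.e.\ and
\begin{equation}\label{eq:key}
\int_a^b\Phi_p(f,Tf)\,dt\le0 .
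\end{equation}
\end{thm}

\begin{proof}
Put $M=\mathcal Mf$ and $N=\mathcal M(-f)$. By Lebesgue's theorem, $-N\le f\le M$ a.e. Write $\psi(t,\cdot)$ as the integral of the indicators of its superlevel sets, which are intervals starting at $0$. This gives $T|f|\le\mathcal M|f|$ and $-N\le Tf\le M$ a.e.

By \eqref{eq:dH}, $H_p$ is nondecreasing in $M\ge\max\{0,x\}$ and in $N\ge\max\{0,-x\}$. Therefore
\[
\Phi_p(f,Tf)\le H_p(f,M,N)=(M^p-p'M^{p-1}f)+(N^p+p'N^{p-1}f).
\]
Apply Theorem~\ref{thm:riesz} to $f$ and to $-f$.
\end{proof}

\subsection{Solvability}\label{ss:solv}

Here the order may depend on both variables. We assume that
\begin{equation}\label{eq:dini}
|\alpha(t,\tau)-\alpha_0(t)|\le\omega(t-\tau)\quad(\tau<t),\qquad
\int_0^{b-a}\frac{\omega(r)}r\,dr<\infty,
\end{equation}
where $\alpha_0$ is an order and $\omega\ge0$ is nondecreasing. Every order depending only on $t$ satisfies \eqref{eq:dini} with $\omega=0$.

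\begin{thm}\label{thm:solv}
Let $1<p<\infty$ and $k>0$, and assume \eqref{eq:dini}. Suppose that
\begin{enumerate}
\item[(i)] $k<\kappa_p$, or
\item[(ii)] $|\alpha_0(t)-\alpha_0(s)|\le\omega(|t-s|)$ for all $t,s$ outside a null set.
\end{enumerate}
Then for every $g\in L_p[a,b]$ the problem $y'+k\,\CD{\alpha(\cdot,\cdot)}y=g$, $y(a)=y_a$, has a unique solution in $W^{1,p}[a,b]$. It satisfies $\|y'\|_p\le C\|g\|_p$, where $C$ depends only on $p$, $k$, $\omega$ and $b-a$.

In particular, if \eqref{eq:dini} holds, $0<k<\kappa_1$ and $g\in L_q$ for some $q>1$, there is an absolutely continuous solution.
\end{thm}

\begin{proof}
Let $\beta=1-\alpha_0$ and let $T_\sigma$ be given by \eqref{eq:Ts}. These operators are uniformly bounded on $L_p$. We claim that
\begin{equation}\label{eq:apriori}
\|f\|_p\le C_0\|f+\lambda T_\sigma f\|_p\qquad(0\le\lambda\le k,\ \sigma\ge\sigma_0),
\end{equation}
where $C_0$ and $\sigma_0$ depend only on $p,k,\omega,b-a$.

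Granting this, the method of continuity shows that $1+kT_\sigma$ is invertible, with inverse of norm at most $C_0$. By \eqref{eq:dphi}, \eqref{eq:dini} and Young's inequality,
\[
\bigl\|e^{-\sigma t}I^{1-\alpha(\cdot,\cdot)}e^{\sigma t}-T_\sigma\bigr\|
\le C\int_0^{b-a}e^{-\sigma r}\frac{\omega(r)}r\,dr .
\]
For large $\sigma$ this is at most $1/(2kC_0)$. Hence $1+kI^{1-\alpha(\cdot,\cdot)}$ is invertible with the asserted bound. The last statement follows by taking $p\in(1,q]$ so close to $1$ that $k<\kappa_p$.

\emph{Proof of \eqref{eq:apriori} under} (i). Consider the compact set where $x^2+z^2=1$ and $0\le\lambda\le k$. At its points with $x+\lambda z=0$, the value $\Phi_p(x,z)$ equals $|z|^p$ if $\lambda=0$, and $\gamma_p(\lambda)|x|^p$ if $\lambda>0$. Both are positive, by \eqref{eq:sign}. So $\Phi_p(x,z)+C_1|x+\lambda z|^p$ is positive on the whole set when $C_1$ is large. By homogeneity,
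\[
|x|^p\le C_2\bigl(\Phi_p(x,z)+C_1|x+\lambda z|^p\bigr)\qquad(x,z\in\R,\ 0\le\lambda\le k).
\]
Substitute $(x,z)=(f,T_\sigma f)$, integrate, and use \eqref{eq:key}.

\emph{Proof of \eqref{eq:apriori} under} (ii). By density we may take $f$ bounded. Put $F=f+\lambda I^{\beta(\cdot)}f$. Fix $t$, and let $\phi=\phi_{\beta(t)}$ and $\rho(r)=-\frac d{dr}E_{\beta(t)}(-\lambda r^{\beta(t)})$, where $E_\beta$ is the Mittag-Leffler function. Then $\rho+\lambda\rho*\phi=\lambda\phi$. Since $E_\beta(-x)$ is completely monotone \cite{Pollard}, we have $0\le\rho\le\lambda\phi$ and $\int\rho\le1$. The identity for $\rho$ gives
\begin{gather*}
f(t)=F(t)-\int_a^t\rho(t-s)F(s)\,ds+\lambda\int_a^te(t,\tau)f(\tau)\,d\tau,\\
e(t,\tau)=\int_\tau^t\rho(t-s)\,(\phi_{\beta(s)}-\phi)(s-\tau)\,ds .
\end{gather*}
Put $r=t-\tau$ and $\varpi(r)=\int_0^r\omega(u)\,du/u$. By \eqref{eq:dphi}, the range $s-\tau\ge r/2$ contributes at most $C\omega(r)/r$ to $|e|$. In the other range, $\rho(t-s)\le2k\phi(r)$. Comparing both kernels with $\phi_{\beta(\tau)}$, we also get
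\[
\int_\tau^t|\phi_{\beta(s)}-\phi|(s-\tau)\,ds\le C\varpi(r)+C\omega(r)/\beta(t).
\]
Here we used $\|\phi_{\beta'}-\phi_\beta\|_{L_1(0,b-a)}\le C|\beta'-\beta|/\beta$. This follows from \eqref{eq:dphi} if $\beta'\ge\beta/2$, and from the boundedness of the two norms otherwise. Since $\phi(r)/\beta(t)\le C/r$,
\[
|e(t,\tau)|\le C\omega(r)/r+C\varpi(r)\phi_{\beta(t)}(r).
\]
In the norm $\|e^{-\sigma t}\cdot\|_p$, the operator with kernel $e$ is therefore bounded by
\[
C\int_0^{b-a}e^{-\sigma r}\frac{\omega(r)}r\,dr+C\|T_1\|\sup_re^{-(\sigma-1)r}\varpi(r),
\]
which tends to $0$ as $\sigma\to\infty$. The terms containing $F$ are dominated by $|F|+kI^{\beta(\cdot)}|F|$. This proves \eqref{eq:apriori}.
\end{proof}

\subsection{Sharpness of the threshold}\label{ss:sharp}

Throughout this subsection $1\le p<\infty$ and $k\ge\kappa_p$. The construction alternates two operations. Passing to a very small order of integration makes the present value of $y'$ available as a value of the fractional term. Switching rapidly between available orders then makes $y'$ oscillate, while its integrals of those orders hardly change.

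A random walk keeps track of this process. For $\xi=(x,M,N)\in\R^3$ and $h,L>0$, put
\begin{align*}
U\xi&=\bigl(x,\max\{M,x\},\max\{N,-x\}\bigr),\\
\Delta(\xi)&=\max\bigl\{0,\min\{h,\ L-|x|,\ kN-x,\ kM+x\}\bigr\}.
\end{align*}
Given $\xi_0$, define $\xi_j=(x_j,M_j,N_j)$ by
\[
\xi_{j+1}=U\bigl(x_j\pm\Delta(\xi_j),M_j,N_j\bigr),
\]
with independent fair signs. Then $(x_j)$ is a bounded martingale. Let
\[
\Omega=\{(x,M,N):M,N>0,\ -N\le x\le M,\ M<kN,\ N<kM\}.
\]

\begin{lem}\label{lem:walk}
If $\xi_0\in\Omega$, then $-kM_j\le x_j\le kN_j$ for all $j$, and
\[
\liminf_{L\to\infty}\ \liminf_{h\to0}\ \lim_{j\to\infty}\E|x_j|^p=\infty .
\]
\end{lem}

\begin{proof}
If $\xi_j\in\overline\Omega$, then $x_{j+1}\in[-kM_j,kN_j]$, and so $\xi_{j+1}\in\overline\Omega$. This proves the first assertion.

We have $\gamma_p(k)\le0$, and $\gamma_q(k)\to2$ as $q\downarrow0$. Choose $q_0\in(0,p]$ with $\gamma_{q_0}(k)=0$. On $\Omega$, \eqref{eq:dH} gives $H_{q_0}(M,M,N)>H_{q_0}(M,M,M/k)=0$. By symmetry, $H_{q_0}(-N,M,N)>0$. As $H_{q_0}$ is affine in $x$,
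\begin{equation}\label{eq:pos}
H_{q_0}(\xi_0)>0 .
\end{equation}

Let $0<q<q_0$ and $L>\max\{M_0,N_0\}$. All coordinates of $\xi_j$ are bounded by $L$. The symmetric move of $x_j$ preserves the expectation of $H_q$. If $U$ then increases $M_j$, it does so by at most $h$, and $H_q$ changes by
\[
q\int_{M_j}^{M_{j+1}}s^{q-2}(s-M_{j+1})\,ds\ge-C_Lh\,(M_{j+1}-M_j).
\]
Here $C_L$ does not depend on $h$ or $j$. The same holds for $N_j$. The walk converges almost surely to some $\xi_\infty=(x_\infty,M_\infty,N_\infty)\in\overline\Omega$, and summation gives
\[
\E H_q(\xi_\infty)\ge H_q(\xi_0)-2LC_Lh .
\]

The steps tend to zero, so $\Delta(\xi_\infty)=0$. If $x_\infty=kN_\infty$, then $M_\infty=x_\infty$ and $H_q(\xi_\infty)=\gamma_q(k)|x_\infty|^q$. The same value is obtained if $x_\infty=-kM_\infty$. Otherwise $|x_\infty|=L$. In that case $M_\infty,N_\infty\in[L/k,L]$, so $|H_q(\xi_\infty)|\le CL^q$ with $C=C(k,q)$. Consequently
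\[
H_q(\xi_0)-2LC_Lh\le\bigl(|\gamma_q(k)|+CL^{q-q_0}\bigr)\bigl(1+\E|x_\infty|^p\bigr).
\]
If the iterated limit had a finite value $A$, we would get $H_q(\xi_0)\le|\gamma_q(k)|(1+A)$. Letting $q\uparrow q_0$ would contradict \eqref{eq:pos}.
\end{proof}

The next lemma transfers this growth to exact solutions with a fixed source.

\begin{lem}\label{lem:amp}
Let $a<c<d\le b$ and $0<\delta<1$. Let $g$ be bounded and not a.e.\ zero on $[a,c]$. Fix an order $\beta(t)$ on $[a,c]$ with values in a compact subset of $(0,1)$. Consider all its measurable extensions to $[a,d]$ that are bounded away from zero and satisfy $\beta\le\delta$ on $(c,d]$. Let $\mathcal F$ be the set of the corresponding functions $f=(1+kI^{\beta(\cdot)})^{-1}g$. Then
\[
\sup_{f\in\mathcal F}\int_c^d|f|^p=\infty .
\]
\end{lem}

\begin{proof}
All members of $\mathcal F$ agree on $[a,c]$ with one nonzero function. Put $\bar g=g/(1+k)$ and $K_\varepsilon=K_{[\varepsilon,\delta]}$. In terms of $x=f-\bar g$, the equation reads
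\begin{equation}\label{eq:shift}
I^{\beta(\cdot)}f=\bar g-x/k .
\end{equation}
Call a bounded measurable map $\xi=(x,M,N):(c,d)\to\R^3$ \emph{attainable} if, for some $f\in\mathcal F$ and $\varepsilon\in(0,\delta)$,
\[
x=f-\bar g,\qquad \bar g+M\in K_\varepsilon f,\qquad \bar g-N\in K_\varepsilon f\quad\text{a.e.}
\]
Suppose that $A=\sup_{\mathcal F}\int_c^d|f-\bar g|^p$ is finite. Let $\mathcal V$ be the set of continuous $V:\R^3\to[0,\infty)$ such that $\int_c^dV(\xi)\,dt\le A$ for all attainable $\xi$. It contains $V_0(\xi)=|x|^p$.

\emph{Step 1: if $V\in\mathcal V$, then $V\circ U\in\mathcal V$.} Let $\xi$ be attainable, with associated $f$ and $\varepsilon$. For $0<\varepsilon'<\varepsilon$, the map
\[
\bigl(x,\ \max\{M,I^{\varepsilon'}f-\bar g\},\ \max\{N,\bar g-I^{\varepsilon'}f\}\bigr)
\]
is attainable. By (F1), it tends a.e.\ to $U\xi$ as $\varepsilon'\downarrow0$. Apply Fatou's lemma.

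\emph{Step 2: if $V\in\mathcal V$, then $SV\in\mathcal V$, where}
\[
SV(\xi)=\tfrac12V(x+\Delta(\xi),M,N)+\tfrac12V(x-\Delta(\xi),M,N).
\]
Let $\xi,f,\varepsilon$ be as before. Decrease $\varepsilon$ so that the order defining $f$ is at least $\varepsilon$. Put $u_\ell(t)=\Delta(\xi(t))\operatorname{sign}\sin(\ell t)$ on $(c,d)$ and $u_\ell=0$ on $[a,c]$. Then $u_\ell\to0$ weakly$^*$. Moreover,
\[
\bar g-(x+u_\ell)/k\in K_\varepsilon f\quad\text{a.e. on }(c,d).
\]
Where $\Delta(\xi)=0$, this is \eqref{eq:shift}. Elsewhere it holds because $-(x+u_\ell)/k\in[-N,M]$.

By (F2) there are extensions $\beta_\ell$, with values in $[\varepsilon,\delta]$ on $(c,d]$, such that $f+u_\ell+kI^{\beta_\ell(\cdot)}f=g$. The corresponding solutions $f_\ell\in\mathcal F$ satisfy
\[
(1+kI^{\beta_\ell(\cdot)})(f_\ell-f-u_\ell)=-kI^{\beta_\ell(\cdot)}u_\ell .
\]
By (F2) and (F3), $\|f_\ell-f-u_\ell\|_\infty\to0$. In particular $f_\ell\to f$ weakly$^*$, so the endpoints of $K_\varepsilon f_\ell$ converge uniformly to those of $K_\varepsilon f$. Projecting $\bar g+M$ and $\bar g-N$ onto $K_\varepsilon f_\ell$, we obtain attainable maps $\xi_\ell$ with $\|\xi_\ell-(x+u_\ell,M,N)\|_\infty\to0$. Hence
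\[
\int_c^dSV(\xi)\,dt=\lim_{\ell\to\infty}\int_c^dV(\xi_\ell)\,dt\le A .
\]

\emph{Step 3: some attainable $\xi$ satisfies $U\xi\in\Omega$ a.e.} Continue the given function on $[a,c]$ by the bounded solution of
\[
f+\frac{2k}\delta\int_{\delta/2}^\delta I^\beta f\,d\beta=g\quad\text{on }(c,d).
\]
It exists by the Neumann series, as in (F3). For $t>c$, the function $\beta\mapsto I^\beta f(t)$ is not constant on $[\delta/2,\delta]$. Indeed, if it had the constant value $C$, uniqueness of the Mellin transform would give $f(t-r)1_{\{r<t-a\}}=Ce^{-r}$ for a.e.\ $r>0$. This forces $C=0$ and $f=0$ on $[a,c]$, which is false.

Its mean value $\bar g-x/k$, where $x=f-\bar g$, is therefore interior to $K_{\delta/2}f$. By (F2), $f\in\mathcal F$. Choose a measurable $\eta>0$ such that $\bar g-x/k\pm\eta\in K_{\delta/2}f$, and such that $\eta\le(1-1/k)|x|$ wherever $x\ne0$. Then $\xi=(x,\eta-x/k,\eta+x/k)$ is attainable. We have $U\xi=(0,\eta,\eta)$ if $x=0$, and $U\xi=(x,x,\eta+x/k)$ if $x>0$. Both points belong to $\Omega$. The case $x<0$ is symmetric.

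\emph{Step 4.} Let $V_j(\xi_0)=\E|x_j|^p$ for the walk started at $\xi_0$. Then $V_{j+1}=S(V_j\circ U)$. By Steps 1 and 2, the map of Step 3 satisfies $\int_c^dV_j(U\xi)\,dt\le A$ for all $j$, $h$ and $L$. Apply Fatou's lemma successively as $j\to\infty$, $h\to0$ and $L\to\infty$, along sequences. Lemma~\ref{lem:walk} gives $A=\infty$, a contradiction.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $1\le p<\infty$ and $k\ge\kappa_p$, and let $g\in L_\infty[a,b]$ be nonzero. There is an order $\alpha\in C^\infty[a,b)$, with $\frac12\le\alpha<1$ and $\alpha(t)\to1$ as $t\to b$, that has the following property. Problem \eqref{eq:ivp} has exactly one locally absolutely continuous solution on $[a,b)$, and this solution satisfies $\int_a^b|y'|^p=\infty$.
\end{thm}

\begin{proof}
Choose $a<c_1<c_2<\dots\to b$ such that $g$ is not a.e.\ zero on $[a,c_1]$. Put $\beta=\frac12$ on that interval. Suppose that $\beta$ has been defined on $[a,c_j]$. Lemma~\ref{lem:amp}, with $\delta=2^{-j}$, gives an extension to $[a,c_{j+1}]$ whose solution $f$ satisfies
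\[
\int_{c_j}^{c_{j+1}}|f|^p>1 .
\]
Approximate this extension a.e.\ on $[c_j,c_{j+1}]$ by smooth functions with values in a fixed compact subset of $(0,2^{-j}]$. Take them equal to $2^{-j}$ near $c_j$ and to $2^{-j-1}$ near $c_{j+1}$. By (F3), the strict inequality persists for one of them, which we adopt as $\beta$.

Later choices do not change the solution on $[a,c_{j+1}]$. So $\alpha=1-\beta$ and $y=y_a+\int_a^tf$ have the required properties. Uniqueness follows from (F3) in $L_1[a,c_j]$.
\end{proof}

By Theorem~\ref{thm:solv}(ii), such an order cannot be Dini continuous up to $b$. We do not determine the exact modulus of continuity at which the threshold appears.

\subsection{A quadratic variational problem}\label{ss:quad}

For real constants $P,Q,R$, consider the functional
\[
\mathcal J_\alpha[y]=\int_a^b\Bigl(P\,(y')^2+2Q\,y'\,\CD{\alpha(\cdot)}y+R\,\bigl(\CD{\alpha(\cdot)}y\bigr)^2\Bigr)dt
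\]
with the boundary conditions $y(a)=y_a$ and $y(b)=y_b$. Define
\[
\Lambda=\min\Bigl\{\min_{1-\sqrt2\le z\le2}\bigl(P+2Qz+Rz^2\bigr),\
\min_{1\le v\le2}\bigl(P+2Q(v^2-v)+Rv^2\bigr)\Bigr\}.
\]
The following lemma provides test functions.

\begin{lem}\label{lem:real}
Let $0=X_0,X_1,\dots,X_J$ be a martingale taking finitely many values. Let $Z$ be a function of $(X_0,\dots,X_J)$ with $\min_jX_j\le Z\le\max_jX_j$. For every $\eta>0$ there are step functions $f,z$ and an order $\beta(t)$, with values in a compact subset of $(0,1)$, such that $\|I^{\beta(\cdot)}f-z\|_2\le\eta$ and $(f,z)$ has the law of $(X_J,Z)$ under normalized Lebesgue measure on $[a,b]$.
\end{lem}

\begin{proof}
Put $\eta'=\eta/(J+1)^2$ and $f_0=0$. Suppose that the step functions $f_0,\dots,f_j$ have the joint law of $X_0,\dots,X_j$. By (F1), choose $\beta_j\in(0,1)$ with $\|I^{\beta_j}f_j-f_j\|_2\le\eta'$.

If $j<J$, cut each interval on which $(f_0,\dots,f_j)$ is constant into $\ell$ equal parts. On every part, let $f_{j+1}$ be a step function having the conditional law of $X_{j+1}$. By the martingale property, $f_{j+1}-f_j\to0$ weakly$^*$ as $\ell\to\infty$. Using (F2), fix $\ell$ so that $\|I^{\beta_i}(f_{j+1}-f_j)\|_2\le\eta'$ for all $i\le j$.

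Let $f=f_J$ and $z=Z(f_0,\dots,f_J)$. Then $\|I^{\beta_j}f-f_j\|_2\le(J+1)\eta'$ for every $j$. Put $B=[\min_j\beta_j,\max_j\beta_j]$. The distance from $z$ to $K_Bf$ is at most $\max_j|I^{\beta_j}f-f_j|$, whose $L_2$ norm is at most $\eta$. Apply (F2) to the projection of $z$ onto $K_Bf$.
\end{proof}

\begin{thm}\label{thm:quad}
Let $b-a\le\frac12$. Then
\[
\inf_{\alpha,\,y}\ \frac{\mathcal J_\alpha[y]}{\|y'\|_2^2}=\Lambda,
\]
where $\alpha(t)$ ranges over all orders and $y$ over $W_0^{1,2}[a,b]\setminus\{0\}$. The infimum is the same over $\alpha\in C^\infty([a,b];(0,1))$ and nonzero $y\in C_c^\infty(a,b)$. Consequently:
\begin{enumerate}
\item[(i)] if $\Lambda>0$, then for every order $\alpha(t)$ and all boundary values, $\mathcal J_\alpha$ has a unique minimizer in $W^{1,2}[a,b]$;
\item[(ii)] if $\Lambda<0$, then for some smooth order and all boundary values, $\mathcal J_\alpha$ is unbounded below on smooth functions.
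\end{enumerate}
\end{thm}

\begin{proof}
Let $f=y'$ and $T=I^{1-\alpha(\cdot)}$, which is an averaging operator. The quotient equals $P+2Qs+Rw$, where
\[
s=\langle f,Tf\rangle/\|f\|_2^2,\qquad w=\|Tf\|_2^2/\|f\|_2^2 .
\]
The number $\Lambda$ is the minimum of this affine function of $(s,w)$ over the two arcs
\[
A_1=\{(z,z^2):1-\sqrt2\le z\le2\},\qquad A_2=\{(v^2-v,v^2):1\le v\le2\}.
\]

\emph{Lower bound.} For $0\le u\le1$ we have
\[
\Phi_2(x,z)\ge(1-u^2)z^2-2(1-u)xz-x^2 .
\]
By homogeneity, evenness and continuity, it suffices to check this for $x=1$. On the ranges $z\le0$, $0\le z\le1$ and $z\ge1$, the left side equals $z^2-2z-1$, $-1$ and $z^2-2z$, respectively. The corresponding differences between the two sides are
\[
uz(uz-2),\qquad(1-u)z\bigl(2-(1+u)z\bigr),\qquad(uz-1)^2,
\]
and all are nonnegative. Theorem~\ref{thm:key} now gives $(1-u^2)w-2(1-u)s\le1$. Take $u=0$ if $w\le1$, and $u=1-w^{-1/2}$ if $w\ge1$. This yields
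\[
s\ge\frac{w-1}2\quad(w\le1),\qquad s\ge w-\sqrt w\quad(w\ge1).
\]
Also $|s|\le\sqrt w$, so $w\le4$. The region described by these inequalities is bounded by $A_1$, $A_2$, and the segment joining their endpoints $(1-\sqrt2,3-2\sqrt2)$ and $(0,1)$. It lies in the convex hull of $A_1\cup A_2$. Hence the quotient is at least $\Lambda$.

\emph{Upper bound.} The function $f$ of Lemma~\ref{lem:real} has mean zero, so $y=\int_a^tf$ belongs to $W^{1,2}_0$. It therefore suffices to approximate each point of $A_1\cup A_2$ by pairs
\begin{equation}\label{eq:pair}
\bigl(\E X_JZ,\ \E Z^2\bigr)/\E X_J^2 .
\end{equation}

First let $z=-1/k\in[1-\sqrt2,0)$, so that $k\ge\kappa_2$. Run four steps of a simple symmetric random walk. If the path is $0,1,0,-1,0$, continue with the walk of Lemma~\ref{lem:walk} from $(0,1,1)$ and put $Z=-X_J/k$. By that lemma, $Z$ lies between the extremes of the path. On all other paths, stop and put $Z=0$. These paths contribute at most $16$ to $\E X_J^2$, whereas the total can be made arbitrarily large. Thus \eqref{eq:pair} approximates $(z,z^2)$.

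For the remaining points we modify the usual extremal example for Doob's inequality. Let $m>1$, $0\le\zeta\le\frac12$ and $0\le\mu\le1$, and put $\theta=1/((m+1)(1-\zeta))\in(0,1)$. Let $X_1=\pm1$ with equal probabilities. We describe the branch $X_1=1$; the other is its mirror image. From the value $m^i$, the process
\begin{itemize}
\item moves to $m^{i+1}$ with probability $m^{-2}$;
\item stops at $\zeta m^i$, with $Z=\mu m^i$, with probability $(1-m^{-2})\theta$;
\item stops at $m^i$, with $Z=0$, with probability $(1-m^{-2})(1-\theta)$.
\end{itemize}
Paths still running at time $J$ receive $Z=0$. The choice of $\theta$ makes this a martingale. Each level $i$ makes the same contribution to the second moments, and the running paths contribute $1$ to $\E X_J^2$. As $J\to\infty$, \eqref{eq:pair} therefore tends to
\[
(\theta\zeta\mu,\ \theta\mu^2)/\bigl(1-\theta(1-\zeta^2)\bigr).
\]
As $m\downarrow1$, this tends to $(\mu(v^2-v),\mu^2v^2)$, where $v=1/(1-\zeta)\in[1,2]$. Taking $\mu=1$ gives $A_2$. Taking $v=2$ gives the part of $A_1$ with $0\le z\le2$.

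By (F3), the orders just obtained can be replaced by smooth ones. Then $y$ can be approximated in $W_0^{1,2}$ by functions in $C_c^\infty(a,b)$.

Finally, if $\Lambda>0$, then $\mathcal J_\alpha$ is a bounded quadratic form that is coercive on $W_0^{1,2}$, which gives (i). If $\Lambda<0$, add large multiples of a smooth test function with $\mathcal J_\alpha<0$ to the affine function with the given boundary values. This gives (ii).
\end{proof}

\section{Illustrative examples}\label{sec:ex}

In the examples, the orders do not depend on $\tau$, and $[a,b]=[0,\frac12]$.

\begin{ex}
Consider $y'+k\,\CD{\alpha(\cdot)}y=1$ with $y(0)=0$. If $k=2=\kappa_3$, then $y'\in L_p$ for every order and every $p<3$. For a suitable order, however, $y'\notin L_3$.

If $k=4>\kappa_1$, Theorem~\ref{thm:sharp} gives an order for which $y$ has infinite variation. The cause is oscillation, since $y$ stays bounded. Indeed, where $y$ equals its running maximum, all averages of $y'$ over intervals $[s,t]$ are nonnegative. So $\CD{\alpha(\cdot)}y\ge0$ and $y'\le1$ a.e.\ on that set. Likewise, $y'\ge1$ a.e.\ where $y$ equals its running minimum. Hence $0\le y(t)\le t$.
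\end{ex}

\begin{ex}\label{ex:two}
For $k>0$, let
\[
\mathcal J_\alpha[y]=\int_0^{1/2}\bigl((y')^2+k\,y'\,\CD{\alpha(\cdot)}y\bigr)dt .
\]
For a constant order, the kernel $\phi_{1-\alpha}$ is of positive type, so $\mathcal J_\alpha[y]\ge\|y'\|_2^2$ for every $k$. For variable orders, $\Lambda=1-k(\sqrt2-1)$. Thus the problem with fixed endpoints has a minimizer for every order if $k<1+\sqrt2$. It is unbounded below for some smooth order if $k>1+\sqrt2$.

The second minimum in the definition of $\Lambda$ cannot be omitted. For $(P,Q,R)=(5,4,-5)$, the polynomial $5+8z-5z^2$ is positive on $[1-\sqrt2,2]$. Yet $\Lambda=-\frac13$, attained at $v=\frac43$.
\end{ex}

\begin{ex}
Consider the mobile--immobile equation
\[
u_t+k\,\CD{\alpha(x,\cdot)}u=u_{xx}+g,\qquad 0<x<1,
\]
with zero initial and Neumann data, $k>0$, and a measurable order $\alpha(x,t)$. Let $u\in W^{1,2}(0,\frac12;W^{1,2}(0,1))$ be a weak solution. The proof of the lower bound in Theorem~\ref{thm:quad} does not use the boundary conditions. We may therefore test the equation with $u_t$ and apply the bound of Example~\ref{ex:two} for each $x$. For $k<1+\sqrt2$, this gives
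\[
\|u_t\|_{L_2}\le\frac{\|g\|_{L_2}}{1-k(\sqrt2-1)} .
\]
For $k\ge1+\sqrt2$, no such estimate holds uniformly in the order. To see this, take $g=1$ and solutions independent of $x$. Use the order of Theorem~\ref{thm:sharp} with $p=2$, frozen after a time $d$, and let $d\uparrow\frac12$.
\end{ex}

\end{document}
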